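# Safety with a Fixed Preference: The Exact Regret of Online Learning with Slowly Changing Constraints and Adversarial Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Convex Optimization (OCO) with a constraint that changes by at most $\delta$ per round and must never be violated. The known guarantees for this problem require the losses to change slowly too. We remove that requirement by introducing a static benchmark: the best *fixed preference*, which in each round selects its favorite feasible action. We determine the minimax regret, including its leading constant. It is of order $\sqrt{\delta}\,T\log(1/\delta)$, and strong convexity of the losses improves it by a factor of exactly two. A safe algorithm attains it with logarithmically many Lagrangian minimizations per round. We also locate the dimension in which the logarithm appears: for $\delta=T^{-p}$ and Lipschitz preferences in dimension $D\ge5$, it is necessary if and only if $D>2/p$.

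## 1 INTRODUCTION

Classical OCO assumes nothing about how the losses evolve, and in exchange it compares the learner with a fixed action (Zinkevich, 2003). This exchange breaks down when a safety constraint moves, because there may be no action that stays feasible.

Hamoud, Usmanova and Levy (2025) showed that a learner can satisfy such a constraint in every round, provided that it changes by at most $\delta$ between rounds. They compare with the constrained minimizer of each round's loss. For strongly convex losses their regret is $O(\sqrt{(V_{f,T}+V_{g,T})T})$, where $V_{g,T}=\delta T$ and $V_{f,T}$ is the total variation of the losses. Some restriction on the losses is unavoidable for that benchmark, and even i.i.d. losses typically have $V_{f,T}=\Theta(T)$.

Yet a decision rule can stay fixed while its action moves. A controller may keep one nominal action and project it onto the current safe set. More generally, it may keep one objective and minimize it over whatever is currently allowed. This suggests the following question:

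> *Can a safe learner compete with the best fixed preference when the losses are arbitrary, and what does the motion of the constraint cost?*

We show that it can, and we compute the cost. As $\delta\to0$ with $T\ge1/\delta$, the dimension-free minimax regret for $L_f$-Lipschitz losses is

$$
(c+o(1))\,\frac{L_f}{\pi}\sqrt{\frac{2V_{g,T}T}{\nu}}\;\log\frac{T}{V_{g,T}}. \tag{1}
$$

Here $c=1$ for convex losses, $c=1/2$ for strongly convex losses, and $\nu$ measures the combined curvature of the preferences and the constraints. If $\nu=0$, the regret is linear. The lower bound holds even when all constraints are announced in advance. In fixed dimension we find three regimes, with rates $\sqrt T+V_{g,T}$, $\sqrt{V_{g,T}T}$ and $\sqrt{V_{g,T}T}\log T$.

The analysis rests on a geometric correspondence. Under slowly changing constraints, every fixed preference traces a Hölder-$1/2$ curve. Conversely, a *single* slowly changing constraint can make exponentially many preferences trace prescribed Hölder-$1/2$ curves at once, with almost no loss in the Hölder constant.

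**Related Work.** Zero violation is attainable under adversarial losses when the constraint is fixed (Hutchinson and Alizadeh, 2025) or the feasible sets only grow (Hutchinson and Alizadeh, 2024). Kolev et al. (2023) allow slowly changing constraints, but permit small violations and compare with a fixed point of the final feasible set. The closest work is Hamoud et al. (2025), from which we take the model, the tightened constraint and the weak oracle.

Our benchmark is a convex analogue of the best ordering of sleeping experts (Kleinberg et al., 2010). For finitely many experts with arbitrary availability, competing with that benchmark is as hard as learning DNF (Kanade and Steinke, 2014). We know of no earlier study of it under slowly changing convex constraints.

Dynamic regret bounds of the form $\sqrt{T(1+P_T)}$, where $P_T$ is the comparator's path length (Zhang et al., 2018), give only $V_{g,T}^{1/4}T^{3/4}$ when applied directly to our comparators. We instead learn the comparator sequence as one vector, following Zhang et al. (2023) and Jacobsen and Orabona (2024). Together with our Lemma 1, the wavelet bound of the latter would give an unconstrained learner the order of (1) up to logarithms. Our kernel has the $1/|\omega|$ spectral shape proposed by Jacobsen et al. (2025). Upper bounds with a logarithm at the critical Hölder exponent appear in Rakhlin and Sridharan (2015), and the constant $1/\pi$ is familiar from triangular truncation (Mathias, 1993). These works do not address which sequences a fixed preference can produce, which is the subject of our lower bounds.

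## 2 PROBLEM STATEMENT

In round $t\in[T]$ the learner plays $x_t\in\mathcal X\subset\mathbb R^D$. It then observes a loss $f_t$ and a constraint $g_t$. It is *safe* if $g_t(x_t)\le0$ for all $t$.

**Notation and Definitions.** Let $\mathcal X_t=\{x\in\mathcal X:g_t(x)\le0\}$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. Logarithms are natural, and $0$-strongly convex means convex.

Fix $\mu\ge0$. A *preference* is a continuous, $\mu$-strongly convex function $h$ on $\mathcal X$ that satisfies $\max h-\min h\le1$ and has a unique minimizer $u_t^h$ on each $\mathcal X_t$. Uniqueness is automatic if $\mu>0$. The regret is

$$
\mathcal R(T)=\sup_h\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t^h)\big). \tag{P}
$$

For example, if $\mu\le 2/R^2$, where $R$ bounds the diameter of $\mathcal X$, then $\|x-a\|^2/R^2$ is a preference for each $a\in\mathcal X$. It selects the projection of $a$ onto $\mathcal X_t$. In particular, (P) is then the usual static regret when the constraint is fixed. For i.i.d. strongly convex losses, the rescaled mean loss is a preference for suitable $\mu$, and it selects the feasible action of least expected loss.

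**Assumptions.** The learner knows the constants below.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter at most $R$.

**Assumption 2.** Each $f_t$ is $\alpha$-strongly convex, $\alpha\ge0$, with subgradients of norm at most $L_f$ on $\mathcal X$.

**Assumption 3.** Each $g_t$ is $\sigma$-strongly convex, $\sigma\ge0$, and $L_g$-Lipschitz on $\mathcal X$. There is a point $z_t\in\mathcal X$ with $g_t(z_t)\le-G<0$.

**Assumption 4.** We have $\|g_t-g_{t-1}\|_\infty\le\delta$, where $0<\delta\le G/6$.

**Assumption 5.** A point $x_1\in\mathcal X_1$ is given.

No assumption relates one loss to another. Smoothness is not required either, so $g_t$ may be the maximum of several constraints. We set

$$
\nu=\sigma+\mu G,
$$

and assume $\nu>0$ unless stated otherwise.

**Preliminaries.** Two lemmas give the two directions of our correspondence. Their proofs are in Appendix A. The first is a sharp form of the classical square-root stability of minimizers (see Bonnans and Shapiro, 2000).

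**Lemma 1.** *Let $g,g'$ satisfy Assumption 3. Suppose that a preference has unique minimizers $u$ on $\{g\le0\}$ and $u'$ on $\{g'\le0\}$. Then $\|u-u'\|^2\le\frac2\nu\|g-g'\|_\infty$. In particular,*
$$
\|u_t^h-u_s^h\|^2\le\frac{2\delta}{\nu}|t-s|.
$$

The second combines smooth convex interpolation (Taylor et al., 2017) with McShane's Lipschitz extension in time.

**Lemma 2.** *Let $M>0$, and let finitely many triples $(t_i,v_i,\xi_i)\in\mathbb Z\times\mathbb R^k\times\mathbb R^k$ satisfy*
$$
\langle\xi_j,v_i-v_j\rangle+\frac{\|\xi_i-\xi_j\|^2}{2M}\le\delta|t_i-t_j|\qquad\text{for all }i,j. \tag{2}
$$
*Then there are convex, $M$-smooth, $\max_i\|\xi_i\|$-Lipschitz functions $\varphi_t$ on $\mathbb R^k$ such that $|\varphi_t-\varphi_{t-1}|\le\delta$ everywhere, $\varphi_{t_i}(v_i)=0$, $\nabla\varphi_{t_i}(v_i)=\xi_i$, and*
$$
\varphi_t(v)\le\max_j\Big\{\langle\xi_j,v-v_j\rangle+\frac{\|\xi_j\|^2}{2M}\Big\}. \tag{3}
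$$

We identify comparators through the following certificate:

**(C)** If $g_t(u)=0$ and $u$ is the unique minimizer of $h+\lambda g_t$ on $\mathcal X$ for some $\lambda>0$, then $u$ is the unique minimizer of $h$ on $\mathcal X_t$.

Indeed, every other $x\in\mathcal X_t$ satisfies $h(x)\ge h(x)+\lambda g_t(x)>h(u)$.

Our lower bounds use independent uniform signs $\zeta_1,\dots,\zeta_T$, with $\zeta_t$ revealed only after $x_t$ is played. A bound on the average over the signs yields a fixed bad sign sequence for each learner, including randomized learners.

## 3 OUR APPROACH

### 3.1 Warm Up

A change of $\delta$ in the constraint can move the comparator by $\sqrt\delta$, already in the plane.

**Theorem 1.** *For $D\ge2$ and $\delta\le1/6$, there are instances, with constants depending only on $D$, on which every learner has expected regret at least $\frac12\sqrt{V_{g,T}T}$.*

*Proof.* Let $\mathcal X$ be the ball of radius $7\sqrt D$ about the origin, and let $x_1=7\sqrt D\,e_1$. Put
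$$
c^\pm=\sqrt{1-\delta/4}\,e_1\pm\tfrac12\sqrt\delta\,e_2.
$$
The triples $(1,c^+,-c^+)$ and $(2,c^-,-c^-)$ satisfy (2) with $M=1$, since for $i\ne j$ its left side is $\|c^+-c^-\|^2=\delta$. Let $g_t=\varphi_1$ if $\zeta_t=1$, and $g_t=\varphi_2$ otherwise. By (3), $g_t(x_1)\le-1$.

By (C), the preference $\|x\|^2/(49D)$ selects $c^{\zeta_t}$. For $f_t(x)=-\zeta_t\langle e_2,x\rangle$, its loss is $-\sqrt\delta/2$ in every round. The learner's expected loss is zero. ∎

This example uses motion on one time scale. Lemma 1 leaves room for the comparator to gain a similar amount on every scale up to $1/\delta$, so our algorithm must follow all these scales together.

### 3.2 Learning a Plan

**Weak Optimization Oracle.** As in Hamoud et al. (2025), we use evaluations of $g$ and the oracle
$$
O_{unc}(f,g,\lambda)=\arg\min_{x\in\mathcal X}f(x)+\lambda g(x).
$$
We call it only with quadratic $f$.

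**The Main Idea.** Split the horizon into blocks of length $n$, the last possibly shorter. In a block of length $m$, the learner maintains a *plan* $W\in\mathbb R^{m\times D}$, whose row $W(s)$ is the proposed action for step $s$. Each gradient and each safety correction is propagated through the whole plan.

The propagation is defined in the orthonormal cosine basis of $\mathbb R^m$:
$$
\psi_0(s)=m^{-1/2},\qquad \psi_j(s)=\sqrt{2/m}\,\cos\big(\omega_j(s-\tfrac12)\big),\qquad\omega_j=\pi j/m.
$$
Given $\eta,a_0>0$, put $\phi_j=\pi\omega_j-\omega_j^2/2$ and $a_j=\phi_j/\eta$ for $1\le j<m$. Define
$$
A_\tau=\sum_{j=0}^{m-1}a_j\psi_j\psi_j^\top+\alpha\sum_{s=1}^{\tau}e_se_s^\top,\qquad K_\tau=A_\tau^{-1}.
$$

> **Algorithm 1: Safe Online Planning**
>
> At the start of each block, set every row of $W_1$ to $x_1$. At step $\tau$ of the block, which is round $t$:
>
> 1. **Propose:** $y_t=W_\tau(\tau)$.
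> 2. **Play:** $x_t=\mathrm{Filter}(y_t,g_{t-1})$, or $x_1$ if $t=1$.
> 3. **Observe:** $g_t$ and $\nabla_t\in\partial f_t(x_t)$.
> 4. **Correct:** $\bar W_\tau(s)=W_\tau(s)+\dfrac{K_{\tau-1}(s,\tau)}{K_{\tau-1}(\tau,\tau)}(x_t-y_t)$ for all $s$.
> 5. **Update:** $W_{\tau+1}(s)=\bar W_\tau(s)-K_\tau(s,\tau)\nabla_t$ for all $s$.

The matrices can be precomputed. Apart from the filter, a round then takes $O(nD)$ operations.

### 3.3 Safety Guarantees

The filter is an exact projection onto a sublevel set whose level is found by bisection. See Appendix B.1 for the proof.

**Lemma 3.** *Let $g$ satisfy Assumption 3, let $y\in\mathbb R^D$, and put $B=R+\|y-x_1\|$. With $O(\log(2+B^2L_g^2/(G\delta)))$ oracle calls, one can find $x=\mathrm{Filter}(y,g)\in\mathcal X$ such that $g(x)\le-\delta$ and*
$$
\langle y-x,x-v\rangle\ge0\qquad\text{for all }v\in\mathcal X\text{ with }g(v)\le-2\delta. \tag{4}
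$$

Consequently $g_t(x_t)\le g_{t-1}(x_t)+\delta\le0$ for $t\ge2$. Algorithm 1 is therefore safe for every loss sequence.

### 3.4 Bounding the Regret

The next lemma explains the choice of $\phi_j$. Its proof is in Appendix B.2.

**Lemma 4.** *Suppose $\|v_t-v_s\|^2\le q|t-s|$ for $s,t\in[m]$, and let $\hat v_j=\sum_s\psi_j(s)v_s$. Then*
$$
\sum_{j=1}^{m-1}\phi_j\|\hat v_j\|^2\le qm(\log m+2),\qquad\sum_{j=1}^{m-1}\frac1{\phi_j}\le\frac{m}{\pi^2}(\log m+2).
$$

Set $\sqrt{\bar q}=\sqrt{2\delta/\nu}+6\delta R/G$ and $\eta=\pi\sqrt{\bar q}/L_f$. Define $a_0$ and $E(n)$ as follows.

| | $a_0$ | $E(n)$ |
|---|---|---|
| $\alpha=0$ | $L_f/(R\sqrt n)$ | $L_fR\sqrt n$ |
| $\alpha>0$ | $L_f^2/(\alpha R^2n)$ | $\frac{L_f^2}{2\alpha}\big(1+\log(1+\alpha^2R^2n/L_f^2)\big)$ |

**Theorem 2.** *Under Assumptions 1–5, Algorithm 1 is safe and satisfies*
$$
\mathcal R(T)\le\frac{L_f}{\pi}\sqrt{\bar q}\,T(\log n+2)+\Big\lceil\frac Tn\Big\rceil E(n)+\frac{3L_fR}{G}V_{g,T}.
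$$
*If $n\le\lceil1/\delta\rceil$ and the other constants are fixed, it makes $O(\log(1/\delta))$ oracle calls per round.*

*Proof.* **Tightening the Comparator.** Fix $h$ and let $\theta=3\delta/G$. Put $v_1=u_1^h$ and $v_t=(1-\theta)u_t^h+\theta z_{t-1}$ for $t\ge2$. Then $g_{t-1}(v_t)\le\delta-\theta G=-2\delta$ and $\|v_t-u_t^h\|\le\theta R$. Replacing $u_t^h$ by $v_t$ thus costs at most the last term of the bound. By Lemma 1 and the triangle inequality, $\|v_t-v_s\|^2\le\bar q|t-s|$.

**One Step.** Fix a block and let $U$ be the matrix whose rows are its points $v_t$. Write $\langle X,Y\rangle_A=\operatorname{tr}(X^\top AY)$. Since $\bar W_\tau(\tau)=x_t$, property (4) gives
$$
\langle W_\tau-\bar W_\tau,\bar W_\tau-U\rangle_{A_{\tau-1}}=\frac{\langle y_t-x_t,x_t-v_t\rangle}{K_{\tau-1}(\tau,\tau)}\ge0.
$$
This also holds for $t=1$, where $y_1=x_1$. Hence $\|\bar W_\tau-U\|_{A_{\tau-1}}\le\|W_\tau-U\|_{A_{\tau-1}}$. Expanding the update,
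$$
\|W_{\tau+1}-U\|_{A_\tau}^2=\|\bar W_\tau-U\|_{A_{\tau-1}}^2+\alpha\|x_t-v_t\|^2-2\langle\nabla_t,x_t-v_t\rangle+K_\tau(\tau,\tau)\|\nabla_t\|^2.
$$
By Assumption 2, it follows that
$$
2\big(f_t(x_t)-f_t(v_t)\big)\le\|W_\tau-U\|^2_{A_{\tau-1}}-\|W_{\tau+1}-U\|^2_{A_\tau}+L_f^2K_\tau(\tau,\tau). \tag{5}
$$

**One Block.** The initial plan is constant in time, so Lemma 4 gives
$$
\|W_1-U\|_{A_0}^2\le a_0nR^2+\bar q\,m(\log n+2)/\eta.
$$
If $\alpha=0$, then $\sum_\tau K_\tau(\tau,\tau)=\sum_j1/a_j$. If $\alpha>0$, the determinant argument of Hazan et al. (2007) gives
$$
\alpha K_\tau(\tau,\tau)=1-\frac{\det A_{\tau-1}}{\det A_\tau}\le\log\frac{\det A_\tau}{\det A_{\tau-1}}.
$$
Since $A_m=A_0+\alpha I$, in this case
$$
\sum_\tau K_\tau(\tau,\tau)\le\frac1\alpha\log\Big(1+\frac\alpha{a_0}\Big)+\sum_{j\ge1}\frac1{a_j}.
$$
Sum (5) and use Lemma 4 again. In both cases, the block's regret against $(v_t)$ is at most
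$$
E(n)+\Big(\frac{\bar q}{2\eta}+\frac{\eta L_f^2}{2\pi^2}\Big)m(\log n+2)=E(n)+\frac{L_f}{\pi}\sqrt{\bar q}\,m(\log n+2).
$$

**Putting It All Together.** Summing over blocks proves the regret bound. For the oracle count, sum (5) over a prefix of a block and use $f_t(x_t)-f_t(v_t)\ge-L_fR$. This bounds $\|W_\tau-U\|_{A_0}$ by a polynomial in $1/\delta$. Each $1/a_j$ is also polynomially bounded, and hence so is $\|y_t-x_1\|$. Lemma 3 completes the proof. ∎

## 4 THE EXACT MINIMAX REGRET

Fix $R,L_f,G,\alpha,\sigma,\mu$. Let $\mathcal R^*(T,\delta)$ be the infimum, over safe randomized learners, of the worst expected regret over all dimensions, all $L_g$, and all instances satisfying Assumptions 1–5.

**Theorem 3.** *Let $\delta\to0$. If $\nu>0$, then uniformly in $T\ge1/\delta$,*
$$
\mathcal R^*(T,\delta)=(c_\alpha+o(1))\frac{L_f}{\pi}\sqrt{\frac{2V_{g,T}T}{\nu}}\,\log\frac{T}{V_{g,T}},\qquad c_\alpha=\begin{cases}1,&\alpha=0,\\ 1/2,&\alpha>0.\end{cases}
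$$
*If $\nu=0$, then $\mathcal R^*(T,\delta)=\Theta(T)$ in the same regime. The lower bounds also hold for learners that know all constraints in advance and may violate them.*

*Proof sketch.* The upper bound is Theorem 2 with $n\approx1/\delta$ or $n\approx1/\sqrt\delta$. For the lower bound, we assign to each sign sequence a Hölder-$1/2$ curve that correlates with it on all scales up to $n$. We place the $2^T$ curves at separated locations. Lemma 2 then produces one constraint sequence under which each curve is traced by a fixed preference.

Strongly convex losses charge a curve for its squared amplitude, which is about $\delta n$. This limits $n$ to about $1/\sqrt\delta$ and removes half of the scales. The full proof is in Appendix C. ∎

The hard instances have a Euclidean ball as action set and smooth losses and constraints. To come within any fixed factor $1-\varepsilon$ of the bound, their smoothness and Lipschitz constants need not depend on $\delta$ or $T$. For $\alpha>0$ they satisfy every assumption of Hamoud et al. (2025) except the restriction on $V_{f,T}$.

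## 5 EXTENSION TO FIXED DIMENSION

A preference is one function, and in low dimension it has limited room to encode a long curve. Preferences can then be easier to compete with than arbitrary Hölder-$1/2$ sequences.

**Theorem 4.** *Fix $D$ and $p\in(0,1)$, and let $\delta=T^{-p}$. Take $\alpha=\sigma=0$ and $\mu>0$, and restrict (P) to $L_h$-Lipschitz preferences. As $T\to\infty$, the minimax regret of safe learners has order*
$$
\begin{cases}
\sqrt T+V_{g,T}, & D=1,\\
\sqrt{V_{g,T}T}, & 2\le D\le2/p,\\
\sqrt{V_{g,T}T}\,\log T, & D>2/p\ \text{ and }\ D\ge5.
\end{cases}
$$
*The upper bounds hold for all values of $R,L_f,L_g,L_h,G,\mu$. The lower bounds hold for suitable values depending only on $D$.*

For $p\le1/2$ this covers every dimension. The learner for the first two regimes uses nets of preferences and is not computationally efficient. The proof is in Appendix D.

## 6 CONCLUSION

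Fixed preferences give safe OCO with moving constraints a static benchmark that needs no assumption on how the losses evolve. We determined the asymptotically exact regret against this benchmark and attained it with the weak oracle. In Theorem 4, the cases $D\in\{3,4\}$ with $p>2/D$ remain open. There, Theorems 1 and 2 determine the regret up to one logarithmic factor.

## A Proofs of Section 2

### A.1 Proof of Lemma 1: Stability of a Preference

By symmetry, assume $h(u')\le h(u)$. Put $e=\|g-g'\|_\infty$ and $\Delta=\|u-u'\|$, and suppose that $\nu\Delta^2/2>e$. Choose $z$ with $g(z)\le-G$. For $\theta\in(0,1)$, let
$$
w=(1-\theta)u+\theta u',\qquad\beta=\tfrac\mu2\theta(1-\theta)\Delta^2,\qquad x=\frac{w+\beta z}{1+\beta}.
$$
Since $h(w)\le h(u)-\beta$ and $h(z)\le h(u)+1$, convexity gives $h(x)\le h(u)$. Since $g(u)\le0$ and $g(u')\le e$,
$$
(1+\beta)g(x)\le\theta e-\tfrac\sigma2\theta(1-\theta)\Delta^2-\beta G=\theta\big(e-\tfrac\nu2(1-\theta)\Delta^2\big).
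$$
This is negative for small $\theta$. Uniqueness forces $x=u$, so $g(u)<0$. But then the points of $(u,u']$ near $u$ satisfy $g\le0$ and $h\le h(u)$, contradicting uniqueness. ∎

### A.2 Proof of Lemma 2: Slowly Changing Interpolation

Let $\ell_j$ be the $j$-th affine function in (3), and define
$$
F_t=\max_j\{\ell_j-\delta|t-t_j|\},\qquad\varphi_t(v)=\min_w\big\{F_t(w)+\tfrac M2\|v-w\|^2\big\}.
$$
The Moreau envelope $\varphi_t$ is convex and $M$-smooth, and it inherits the Lipschitz bound of $F_t$. The inequality $|F_t-F_{t-1}|\le\delta$ passes to the envelopes, and $\varphi_t\le F_t$ gives (3).

At $w_i=v_i-\xi_i/M$ we have
$$
\ell_j(w_i)=\langle\xi_j,v_i-v_j\rangle+\frac{\|\xi_i-\xi_j\|^2}{2M}-\frac{\|\xi_i\|^2}{2M}.
$$
By (2), the maximum defining $F_{t_i}(w_i)$ is attained at $j=i$ and equals $-\|\xi_i\|^2/(2M)$. Hence $M(v_i-w_i)=\xi_i\in\partial F_{t_i}(w_i)$, so $w_i$ attains the minimum defining $\varphi_{t_i}(v_i)$. The value is $0$ and the gradient is $\xi_i$. ∎

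## B Proofs for Algorithm 1

### B.1 Proof of Lemma 3: The Filter

Let $x(\lambda)=O_{unc}(\frac12\|\cdot-y\|^2,g,\lambda)$. If $g(x(0))\le-\delta$, return $x(0)$. It is the projection of $y$ onto $\mathcal X$, so (4) holds.

Otherwise, comparison with a point where $g\le-G$ gives $\lambda(g(x(\lambda))+G)\le B^2/2$. Thus $g(x(B^2/G))\le-G/2<-2\delta$. Adding the strong convexity inequalities at two minimizers gives
$$
\|x(\lambda)-x(\lambda')\|^2\le(\lambda-\lambda')\big(g(x(\lambda'))-g(x(\lambda))\big).
$$
Hence $\lambda\mapsto g(x(\lambda))$ is $L_g^2$-Lipschitz, as in Corollary 1 of Hamoud et al. (2025).

Bisect $[0,B^2/G]$ until $g(x(\lambda))\in[-2\delta,-\delta]$, keeping one endpoint value on each side of this range. The interval stays longer than $\delta/L_g^2$, which bounds the number of calls. The output $x$ is the projection of $y$ onto the convex set $\{v\in\mathcal X:g(v)\le g(x)\}$, which implies (4). ∎

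### B.2 Proof of Lemma 4: The Spectrum of a Hölder Sequence

Extend $v_s=\sum_j\psi_j(s)\hat v_j$ to all $s\in\mathbb Z$. This is the $2m$-periodic reflection of the original sequence, so $\|v_{s+k}-v_s\|^2\le q\min\{k,m\}$. By orthogonality over a period,
$$
\sum_{j=1}^{m-1}2(1-\cos k\omega_j)\|\hat v_j\|^2=\frac12\sum_{s=1}^{2m}\|v_{s+k}-v_s\|^2\le qm\min\{k,m\}.
$$
Divide by $k^2$ and sum over $k\ge1$. The first claim follows from
$$
\sum_{k\ge1}\frac{2(1-\cos k\omega)}{k^2}=\pi\omega-\frac{\omega^2}2\quad(0\le\omega\le2\pi),\qquad\sum_{k\ge1}\frac{\min\{k,m\}}{k^2}\le\log m+2.
$$
For the second claim,
$$
\sum_{j=1}^{m-1}\frac1{\phi_j}=\frac m{\pi^2}\sum_{j=1}^{m-1}\Big(\frac1j+\frac1{2m-j}\Big)\le\frac m{\pi^2}\big(1+\log(2m)\big).\qquad∎
$$

## C Full Proof of Theorem 3

Assume first that $\nu>0$.

**The Upper Bound.** In Theorem 2, take $n=\lceil1/\delta\rceil$ if $\alpha=0$, and $n=\lceil\delta^{-1/2}\log(1/\delta)\rceil$ if $\alpha>0$. In both cases $\lceil T/n\rceil E(n)=O(\sqrt\delta\,T)$ and $\log n=(c_\alpha+o(1))\log(1/\delta)$. Since $\bar q=(2+o(1))\delta/\nu$, the upper bound follows.

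**Parameters.** For the lower bound, fix $\varepsilon\in(0,1/2]$ and set
$$
G'=(1+4\varepsilon)G,\qquad\beta=\sigma+\mu G',\qquad q=\frac{2\delta}{(1+\varepsilon)\beta}.
$$
Fix $r>0$ such that $2r\le R$, $2\beta r^2\le\varepsilon G$ and $\alpha r\le\varepsilon L_f$. We will choose a real number $n\in(4,T]$ satisfying
$$
9\sqrt{qn}\le2\varepsilon r. \tag{6}
$$

**The Curves.** Let $j_0=\lceil T/n\rceil$, so that $j_0\le2T/n<T/2$. Let $P$ be the real symmetric $T\times T$ circulant matrix whose eigenvalue at frequency $j$ is $\sqrt q/(2\sin(\pi j/T))$ for $j_0\le j\le T-j_0$, and zero otherwise. Its columns $P_t$ have a common norm $\rho>0$. Using $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$,
$$
\rho^2\le\frac{2q}{T}\sum_{j\ge j_0}\frac{T^2}{16j^2}\le\frac{qn}4,\qquad\operatorname{tr}P\ge2\sum_{j_0\le j<T/2}\frac{\sqrt q\,T}{2\pi j}\ge\frac{\sqrt q\,T}{\pi}\log\frac n4.
$$
For $k=|t-s|$, Parseval's identity gives
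$$
\|P_t-P_s\|^2=\frac qT\sum_{j=j_0}^{T-j_0}\Big|\sum_{l=0}^{k-1}e^{2\pi\mathrm ijl/T}\Big|^2\le qk.
$$
For each $\zeta\in\{\pm1\}^T$, put $y_t^\zeta=\operatorname{diag}(\zeta)P_t$.

By a volume comparison, the unit ball of $\mathbb R^T$ contains $2^T$ points at mutual distance at least $1/2$. Lift them to the unit sphere of $\mathbb R^{T+1}$ and scale. This gives points $w^\zeta$ of norm $8\rho$ at mutual distance at least $4\rho$.

**The Constraints.** Apply Lemma 2 with $M=\beta/\varepsilon$ to the triples
$$
\big(t,\ (w^\zeta,y_t^\zeta),\ \beta(w^\zeta,-y_t^\zeta)\big),\qquad t\in[T],\ \zeta\in\{\pm1\}^T.
$$
All $w$-parts have the same norm, and so do all $y$-parts. Hence, for two triples whose parts differ by $\Delta w$ and $\Delta y$, the left side of (2) equals
$$
\tfrac\beta2\big((1+\varepsilon)\|\Delta y\|^2-(1-\varepsilon)\|\Delta w\|^2\big).
$$
For equal sign sequences, this is at most $\delta|t-s|$ by the choice of $q$. For distinct ones it is negative, since $\|\Delta y\|\le2\rho$ and $\|\Delta w\|\ge4\rho$. So the lemma applies, and (3) gives $\varphi_t(0)\le-63\beta\rho^2+\frac{65}2\varepsilon\beta\rho^2\le0$.

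Write $x=(x^0,w,y)\in\mathbb R\times\mathbb R^{T+1}\times\mathbb R^T$. Let $\mathcal X$ be the ball that has the segment from $x_1=(-r,0,0)$ to $(\varepsilon r,0,0)$ as a diameter. It lies between the balls of radii $\varepsilon r$ and $r$ about the origin. With $\gamma=(1+\varepsilon)G/r$, define
$$
g_t(x)=\gamma x^0+\tfrac\sigma2\big(\|x\|^2-65\rho^2\big)+\varphi_t(w,y).
$$
Then $g_t(x_1)\le-(1+\varepsilon)G+\sigma r^2/2\le-G$, so Assumptions 1 and 3–5 hold. These constraints do not depend on the realized signs.

**The Preferences.** Let $b^\zeta=(\gamma,2\beta w^\zeta,0)$, and define
$$
h^\zeta(x)=\tfrac\mu2\|x\|^2-\langle b^\zeta,x\rangle/G',\qquad u_t=(0,w^\zeta,y_t^\zeta).
$$
By (6), $9\rho\le\varepsilon r$. Therefore $u_t\in\mathcal X$ and $\|b^\zeta\|\le\gamma+\beta r$. The range of $G'h^\zeta$ on $\mathcal X$ has length at most
$$
\tfrac\beta2r^2+(\gamma+\beta r)(1+\varepsilon)r\le(1+\varepsilon)^2G+2\beta r^2\le G'.
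$$
Moreover, $g_t(u_t)=0$ and
$$
\nabla g_t(u_t)=\big(\gamma,\ (\sigma+\beta)w^\zeta,\ (\sigma-\beta)y_t^\zeta\big)=-G'\nabla h^\zeta(u_t).
$$
The function $G'h^\zeta+g_t$ is $\beta$-strongly convex. By (C), $h^\zeta$ is a preference and selects $u_t$.

**The Losses.** Take
$$
f_t(x)=-(1-\varepsilon)L_f\,\zeta_t\langle e_t,y\rangle+\tfrac\alpha2\|x\|^2.
$$
Assumption 2 holds because $\alpha r\le\varepsilon L_f$. Since $x_t$ is independent of $\zeta_t$, we have $\mathbb Ef_t(x_t)\ge0$. On the other hand, $\zeta_t\langle e_t,y_t^\zeta\rangle=P_{tt}$ and $\|u_t\|^2=65\rho^2$. Thus
$$
\mathbb E\,\mathcal R(T)\ge(1-\varepsilon)\frac{L_f}\pi\sqrt q\,T\log\frac n4-9\alpha qnT. \tag{7}
$$

**Putting It All Together.** If $\alpha=0$, take $n=c/\delta$, where the constant $c\le1$ is small enough for (6). If $\alpha>0$, take $n=\delta^{-1/2}$. Then (6) holds for small $\delta$, and the last term of (7) is $O(\sqrt\delta\,T)$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves the lower bound.

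Finally, suppose $\nu=0$. Run the same construction with $n=8$ and with $C\delta$ in place of $\mu$. Its preferences are admissible for $\mu=0$. Now $q$ is a constant that tends to zero as $C$ grows, and $r$ can be fixed independently of $C$ once $\delta$ is small. For large $C$, condition (6) holds and (7) is $\Omega(T)$. The matching bound $L_fRT$ holds for every safe learner. ∎

## D Proof of Theorem 4

### D.1 Upper Bounds

The third regime follows from Theorem 2. For the first two we use chaining, as in Gaillard and Gerchinovitz (2015). The first round costs $O(1)$, so consider $t\ge2$.

Let $S_t=\{x\in\mathcal X:g_{t-1}(x)+\delta\le0\}\subset\mathcal X_t$, and let $v_t^h$ minimize $h$ on $S_t$. These points are known before round $t$. Lemma 1, with $G/2$ in place of $G$, gives $\|v_t^h-u_t^h\|=O(\sqrt\delta)$. If $D=1$, then $v_t^h$ is the point of the interval $S_t$ nearest to $u_t^h$. The tightening step in Theorem 2 then improves the bound to $O(\delta)$. Adding two strong convexity inequalities also gives
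$$
\|v_t^h-v_t^{h'}\|^2\le\tfrac2\mu\|h-h'\|_\infty. \tag{8}
$$

Normalize $\min h=0$. By Bronshtein (1976), uniformly bounded and uniformly Lipschitz convex functions on a cube in $\mathbb R^D$ have $\varepsilon$-entropy $O(\varepsilon^{-D/2})$ in the supremum norm. Our preferences extend to such functions on a cube containing $\mathcal X$. They therefore admit $4^{-k}$-nets $\mathcal N_k$, consisting of preferences, with $\log|\mathcal N_k|=O(2^{kD})$ and $\mathcal N_0=\{h_0\}$.

At each level $k=1,\dots,K$, run exponential weights over the pairs $(h,h')\in\mathcal N_k\times\mathcal N_{k-1}$ with $\|h-h'\|_\infty\le5\cdot4^{-k}$. A pair proposes the increment $v_t^h-v_t^{h'}$, which has norm $O(2^{-k})$ by (8). Let $y_t$ be $v_t^{h_0}$ plus the weighted mean increments of all levels. Play the projection $x_t$ of $y_t$ onto $S_t$, which is safe.

Following Cutkosky and Orabona (2018), charge each increment its inner product with
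$$
\tilde\nabla_t=\nabla_t+L_f\frac{y_t-x_t}{\|y_t-x_t\|},
$$
where $0/0=0$. Then $\|\tilde\nabla_t\|\le2L_f$. For $v\in S_t$, the projection inequality gives $\langle\nabla_t,x_t-v\rangle\le\langle\tilde\nabla_t,y_t-v\rangle$.

Level $k$ has regret $O(2^{-k}\sqrt{T2^{kD}})$. Telescoping along the nearest net points of any $h$, and using (8) at the last level, we obtain
$$
\sum_{t\ge2}\big(f_t(x_t)-f_t(v_t^h)\big)=O\Big(2^{-K}T+\sqrt T\sum_{k=1}^K2^{k(D/2-1)}\Big).
$$
For $D=1$, taking $2^{-K}\asymp T^{-1/2}$ gives $O(\sqrt T)$. For $D\ge2$, take $2^{-K}\asymp\sqrt\delta$. The second term is then $O(\sqrt T\log T)$ if $D=2$, and $O(\sqrt\delta\,T\cdot T^{(pD-2)/4})$ if $D\ge3$. Both are $O(\sqrt\delta\,T)$ when $p<1$ and $pD\le2$. Adding $L_f\sum_t\|v_t^h-u_t^h\|$ proves the upper bounds. ∎

### D.2 Lower Bounds

For $D=1$, take $\mathcal X=[-1,1]$ and $f_t(x)=-\zeta_tx$. The constraint $g_t\equiv-1$ gives the classical $\Omega(\sqrt T)$ bound. The constraints $g_t(x)=x-\zeta_t\delta/2$ and the preference $(x-1)^2/4$ give $\delta T/2$. The second regime follows from Theorem 1.

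Now let $D\ge5$ and $pD>2$. Take $\mathcal X$ and $x_1$ as in Theorem 1. Below, $c$ and $C$ are positive constants depending only on $D$. We use two classical facts.

- There is a curve $\Gamma:[0,1]\to\mathbb R^3$ with $\Gamma(0)=0$ and $c\sqrt{|s-s'|}\le\|\Gamma(s)-\Gamma(s')\|\le\sqrt{|s-s'|}$. This is the generalized Koch curve of Assouad (1983).
- If $N$ is a power of two, the Hilbert ordering of an $N\times N$ grid places cells $i$ and $j$ at most $C\sqrt{|i-j|}$ cell widths apart.

**A Public Path.** Let $n=2^J\asymp T^{p-2/D}$, and let $N$ be a power of two chosen below. Write points of $[0,1]^D$ as $(r,w,b)$, with $w\in[0,1]^3$ and $b\in[0,1]^{D-4}$. Divide this cube into $N^D$ equal cells. A *slice* consists of the $N^2$ cells obtained by fixing all cell indices except those of $w_1$ and $w_2$.

Divide time into epochs, each using a new slice. An epoch visits the cells of its slice in Hilbert order. Each visit is a block of $n$ active rounds followed by $n$ idle rounds, and the epoch ends with $\lceil20/\delta\rceil$ further idle rounds. Rounds after the last complete epoch are idle.

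If round $t$ is step $\tau$ of the block whose cell has center $o$, put
$$
c_t=\Psi\Big(o+\frac{(0,\Gamma(\tau/n),0)}{4N}\Big),\qquad\Psi(r,w,b)=(1+r)\frac{(1,w,b)}{\|(1,w,b)\|}.
$$
The map $\Psi$ is bi-Lipschitz on the cube. With $\kappa=1/(N\sqrt n)$, the two facts give
$$
\begin{aligned}
\|c_t-c_s\|&\le C\kappa\sqrt{|t-s|}&&\text{within an epoch},\\
\|c_t-c_s\|&\ge c\kappa\sqrt{|t-s|}&&\text{within a block},\\
\|c_t-c_s\|&\ge c\kappa\sqrt n&&\text{for different blocks}.
\end{aligned} \tag{9}
$$
For the first line, note that rounds in blocks $i\ne j$ of an epoch satisfy $|t-s|\ge n|i-j|$. For the third, the arguments of $\Psi$ are at least $1/(2N)$ apart.

Choose the least $N$ for which $C\kappa\le\sqrt\delta$. Then $\kappa\asymp\sqrt\delta$ and $N\asymp T^{1/D}$. An epoch lasts $\Theta(1/\delta)$ rounds, a constant fraction of them active. There are $\Theta(T^{1-p})$ epochs and $N^{D-2}\asymp T^{1-2/D}$ slices. Since $p>2/D$, there are enough slices for large $T$.

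Within an epoch, $r$ and $b$ are constant. Thus $\|c_t\|$ is constant there, and so is the unit vector
$$
d_t=\frac{(-b_1,\,0,\,e_1)}{\sqrt{1+b_1^2}}\in\mathbb R\times\mathbb R^3\times\mathbb R^{D-4}.
$$
This vector is orthogonal to every $c_s$ of the epoch.

**Hidden Displacements.** Fix a block and index its signs by $\tau\in[n]$. For each dyadic interval $I\subset[0,n]$ of length $2^j$, $1\le j\le J$, let $\Lambda_I$ be the tent function of height one supported on $I$. Define
$$
Y=\sum_I\sqrt{|I|}\;\operatorname{sign}\Big(\sum_\tau\zeta_\tau\Lambda_I(\tau)\Big)\Lambda_I.
$$
Then $Y(0)=0$, and for $k=|\tau-\tau'|$,
$$
|Y(\tau)-Y(\tau')|\le\sum_j2\min\{2^{j/2},k2^{-j/2}\}\le14\sqrt k.
$$
We have $\sum_\tau\Lambda_I(\tau)^2\ge|I|/3$. Khintchine's inequality, $\mathbb E|\sum_\tau\zeta_\tau a_\tau|\ge\|a\|/\sqrt3$, therefore gives
$$
\mathbb E\sum_\tau\zeta_\tau Y(\tau)\ge\sum_I\frac{|I|}3=\frac{nJ}3. \tag{10}
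$$
Set $y_t=\theta\kappa Y(\tau)$ and $u_t=c_t+y_td_t$. By (9), a small constant $\theta$ ensures $|y_t|\le1$ and
$$
|y_t-y_s|\le\|c_t-c_s\|\ \text{ within a block},\qquad|y_t|\le\tfrac14\|c_t-c_s\|\ \text{ for different blocks}.
$$
Now $\langle c_s,y_td_t\rangle=y_t\langle c_s-c_t,d_t\rangle$, and this vanishes within a block. Hence all active $s,t$ satisfy
$$
\|u_t-u_s\|\le2\|c_t-c_s\|,\qquad\langle c_s,y_td_t\rangle\le\tfrac14\|c_t-c_s\|^2. \tag{11}
$$

**The Constraints.** Apply Lemma 2 with $M=1$ to the triples $(t,u_t,-c_t)$, over all active $t$ and *all* sign sequences. Within an epoch, orthogonality and equality of norms make the left side of (2) equal to $\|c_t-c_s\|^2\le\delta|t-s|$. Across epochs it is at most $20\le\delta|t-s|$, because $\|c_t\|\le2$ and $\|u_t\|\le3$.

Let $g_t=\varphi_t$. The first coordinate of each $c_t$ is at least $1/\sqrt D$, so (3) gives $g_t(x_1)\le6-7=-1$. The constraints do not depend on the realized signs.

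**The Preference.** For the realized signs, define the $\frac18$-strongly convex function
$$
H(x)=\max_{s\text{ active}}\Big\{\langle c_s,x\rangle-\tfrac12\|c_s\|^2+\tfrac1{16}\|x-u_s\|^2\Big\}.
$$
By (11), its $s$-th term at $x=u_t$ is at most
$$
\tfrac12\|c_t\|^2+\big(-\tfrac12+\tfrac14+\tfrac14\big)\|c_t-c_s\|^2=\tfrac12\|c_t\|^2,
$$
with equality for $s=t$. Therefore $-\nabla g_t(u_t)=c_t\in\partial H(u_t)$. The range and Lipschitz constant of $H$ on $\mathcal X$ are bounded in terms of $D$. So $H/C$ is a Lipschitz preference for a suitable $C$, and by (C) it selects $u_t$ in every active round.

**Putting It All Together.** Let $f_t(x)=-\zeta_t\langle d_t,x\rangle$ in active rounds and $f_t=0$ in idle rounds. The learner's expected loss is zero, while $f_t(u_t)=-\zeta_ty_t$ in active rounds. Summing (10) over the $\Theta(T/n)$ blocks gives
$$
\mathbb E\,\mathcal R(T)=\Omega(\kappa TJ)=\Omega\big(\sqrt{V_{g,T}T}\,\log T\big).\qquad∎
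$$
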